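# Reserve Verification Curbs the Accumulation of Rejections in Complete Draft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifting strategy turns a single-step verifier for speculative decoding into a verifier for draft trees. Token Verification (TV) pays the single-step rejection rate at every layer. Layer Verification (LV) does better in experiments, but how much a lifting can gain has been unknown. We study this question for complete $b$-ary trees ($b\ge2$) with i.i.d. children. We propose **Reserve Verification (RV)**, a lossless lifting that reads only the probabilities on the draft tree. Suppose that, at every context, $\delta_1$ bounds the rejection rate of the base verifier and $\delta_t$ ($t\ge2$) bounds the optimal single-step rejection rate with $b^t$ candidates. Given these bounds, RV fails to accept a full path of depth $H$ with probability $O(\log b)\sum_{t\le H}\delta_t$. Up to this factor, each layer costs what it would cost if all its nodes were siblings. For bounded likelihood ratios, the resulting bound is independent of $H$. For every context-independent draft–target pair, we prove that RV with a maximum-flow base verifier is within a factor $O(\log b)$ of the smallest failure probability of any lossless verifier. Finally, we construct models with single-step rejection rate $\delta$ on which RV fails with probability $O(\delta\log b)$ at every depth. On deep trees for these models, every verifier obeying LV's flow constraint fails with probability $\Omega(\delta\log(1/\delta))$, and TV and LV with a maximum-flow base verifier fail with probability $1-O(\delta)$. The results are theoretical, and their constants are large.

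## 1. Introduction

Speculative decoding (Leviathan et al., 2023) lets a small draft model propose tokens that a large target model checks in one pass. When the proposals form a tree, a verifier must choose a path and a corrected token without changing the target distribution. Two special cases are well understood. For one step with several candidates, the best rule is a maximum flow (Sun et al., 2023; Hu et al., 2025; Thomas & Pal, 2026). For one chain, it is Block Verification (BV) (Sun et al., 2025).

Cha et al. (2026) approach general trees through *lifting strategies*, which build a tree verifier from a given single-step verifier. They ask whether a better lifting can get more tokens out of the same base verifier. Their Layer Verification (LV) is lossless, and in their LLM experiments it improves on Token Verification (TV) by up to 1.8% in block efficiency. This leaves open how much lifting has to offer.

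We show that the gain can be unbounded, and we determine the order of the best possible failure probability. Take a complete $b$-ary tree of depth $H$ and a draft–target pair that does not depend on the context. Let $\tau$ be the accepted length and $\delta^*(n)$ the optimal single-step rejection rate with $n$ i.i.d. candidates. TV with an optimal base verifier has $\Pr[\tau<H]\asymp\min\{1,H\delta^*(b)\}$. We prove that

$$\min_{\text{lossless verifiers}}\Pr[\tau<H]\;\asymp_b\;\min\Big\{1,\ \sum_{t=1}^H\delta^*(b^t)\Big\},$$

and that a lifting attains this order. The number of siblings in TV's formula is replaced by the width of the layer.

Our contributions, all for complete trees with i.i.d. children, are as follows.

- We propose **Reserve Verification (RV)**. It is lossless for all models and all lossless base verifiers, and its work per node is near-linear in the vocabulary size times the depth (Sec. 4).
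- We prove the upper bound above for context-dependent models, given bounds on the single-step rates. A context that violates the bounds adds at most its base rejection rate (Thm. 4.4).
- We prove the lower bound for every context-independent pair, even against verifiers that know both models entirely (Thm. 5.1).
- We prove that the flow constraint underlying LV loses an unbounded factor in failure probability on some models, however the scores are chosen (Thm. 5.4).

### 1.1. Significance of Pooling a Layer

The nodes of a layer are not siblings. They follow different prefixes, and the choice among those prefixes must already reproduce the target. An optimal single-step verifier may use up all of that freedom, so that only one node per layer has a positive score. LV then has nothing to coordinate.

RV gives up a little acceptance probability once, at the root. With the resulting slack, a subtree that finds a token the draft model rarely proposes can overrule the choices made above it. We show that branching replenishes this reserve as fast as such tokens consume it.

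## 2. Overview of Problem Settings

**Draft and Target Models.** The vocabulary $\Sigma$ is finite. After a string $x$, called a context, the draft and target distributions are $p_x$ and $q_x$. A model is *homogeneous* if neither depends on $x$. For vectors indexed by $\Sigma$, write $|f|=\sum_yf(y)$ and $\langle f,z\rangle=\sum_yf(y)z_y$. Minima and inequalities are coordinatewise.

**Draft Trees.** The tree is complete, with branching $b\ge2$, depth $H$ and layers $\mathcal L_0,\dots,\mathcal L_H$. A node whose path spells $x$ draws the tokens of its children i.i.d. from $p_x$. As in Cha et al. (2026), children with equal tokens remain separate nodes.

**Verifiers.** A verifier returns a path of $\tau$ draft tokens and one corrected token. It is *lossless* if extending this output to length $H+1$, by sampling from the target, gives a string $Z$ with law $q$. It is *on-tree* if it reads $p_x,q_x$ only at nodes of the draft. TV runs the base verifier at the root, moves to the accepted child, and repeats until a rejection.

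## 3. Flow-Network Perspective on Weighted Verifiers

### 3.1. Single-Step Drafts

Fix a context and drop its subscript. A lossless base verifier accepts at most one of $b$ candidates. Its *outgoing flow* $f(y)\le q(y)$ is the probability that it accepts a candidate equal to $y$, and its rejection rate is $1-|f|$. With $h(u)=1-(1-u)^b$, every outgoing flow satisfies

$$\langle f,z\rangle\le h(\langle p,z\rangle)\qquad\text{for all }z\in[0,1]^\Sigma.\tag{1}$$

To see this, mark each candidate $y$ independently with probability $z_y$. The accepted candidate can be marked only if some candidate is. In particular, $f\le bp$.

By max-flow min-cut, the optimal rejection rate with $n$ candidates is (see Hu et al., 2025)

$$\delta^*(n)=\max_{A\subseteq\Sigma}\big\{q(A)-1+(1-p(A))^n\big\}.\tag{2}$$

A *maximum-flow* base verifier attains $\delta^*(b)$. We also use the tail $T(n)=\sum_y(q(y)-np(y))_+$. It satisfies $T(n)\le\delta^*(n)$ for integers $n\ge1$.

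### 3.2. Multi-Step Drafts

For $v\in\mathcal L_t$, the inclusion score $\mathsf a_v$ is the probability that the accepted path contains $v$, given the tokens in layers up to $t$. We call a verifier a **layer verifier** if, for every non-leaf $v\in\mathcal L_t$ with context $x$ and every token $y$,

$$\mathsf{flow}_v(y):=\sum_{v'\in\mathsf{Ch}[v]}\mathbb E\big[\mathsf a_{v'}\mathbb 1\{X_{v'}=y\}\,\big|\,X_{\mathcal L_{\le t}}\big]\le\mathsf a_v\,q_x(y).\tag{3}$$

This is Assumption F.3 of Cha et al. (2026), the general form of their Assumption 4.2. TV and LV satisfy it with any lossless base verifier.

We replace the scalar score by a curve. A *weight curve* is a concave, nondecreasing function $\beta:[0,1]\to[0,1]$ with finitely many linear pieces, $\beta(0)=0$ and $\beta(1)=1$. A subtree with curve $\beta$ will return an output and a uniform *rank* $U$. The output needs to be correct only after weighting by $\beta'(U)$.

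The curve $\beta(z)=z$ asks for ordinary verification. The curve $\min\{1,z/s\}$ asks for a correct output on an event of probability $s$, which corresponds to scaling the target capacities by $s$. A general curve can also carry a large weight with small probability. That part is the reserve.

**Definition 3.1 (Feasible Plan).** A *plan* assigns a weight curve $\beta_x$ to each context of length at most $H$, with $\beta_\varnothing(z)=z$. It also assigns a vector $0\le F_x\le q_x$ to each context of length less than $H$. It is *feasible* if, for each such context,

$$\sum_yF_x(y)\,\beta_{xy}(z_y)\le\beta_x\big(h(\langle p_x,z\rangle)\big)\qquad\text{for all }z\in[0,1]^\Sigma.\tag{4}$$

When all curves are the identity, (4) is (1).

## 4. Reserve Verification

RV has a forward stage that builds a feasible plan and a backward stage that samples from it. We describe the backward stage first, since it works for any feasible plan.

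### 4.1. Backward Sampling Stage for Losslessness

Fix a non-leaf context $x$ and put $B=\beta_x\circ h$. A *type* is a pair $\theta=(y,I)$, where $p_x(y)>0$ and $I$ is a linear piece of $\beta_{xy}$. Its probability and its demand are

$$\pi_\theta=p_x(y)\,|I|,\qquad D_\theta=F_x(y)\int_I\beta_{xy}'.$$

**Lemma 4.1 (Rank Coupling).** Under (4), there are laws $\nu_\theta$ on $[0,1]$ such that $\sum_\theta\pi_\theta\nu_\theta$ is uniform and $S_\theta:=\pi_\theta\int B'\,d\nu_\theta\ge D_\theta$ for all $\theta$. With $n$ types, they can be built in $O(n\log n)$ operations and sampled in $O(n)$.

**Algorithm 1: Backward Sampling Stage of RV**

Process the nodes from the leaves upward. A node with context $x$ returns a rank $U$ and a string $O$.

1. A leaf returns a uniform $U$ and an independent token $O\sim q_x$.
2. Any other node receives $(U_i,O_i)$ from its children, whose tokens are $X_i$. Child $i$ has type $\theta_i=(X_i,I)$, where $I$ is the piece of $\beta_{xX_i}$ containing $U_i$.
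3. Draw $V_i\sim\nu_{\theta_i}$ independently. Let $j$ minimize $V_j$, and set $U=h(V_j)$.
4. With probability $D_{\theta_j}/S_{\theta_j}$ (where $0/0=0$), set $O=X_jO_j$. Otherwise let $O$ be one token drawn from $(q_x-F_x)/(1-|F_x|)$, or any token if $|F_x|=1$.

The output is the string returned by the root. Its last token is the corrected token.

**Theorem 4.2 (Losslessness).** For every feasible plan, Algorithm 1 is lossless. For every $t\le H$ and $x\in\Sigma^t$,

$$\Pr[\tau\ge t,\ Z_{\le t}=x]=\prod_{i=1}^tF_{x_{<i}}(x_i).\tag{5}$$

Both results are proved in Appx. C.1.

### 4.2. Forward Planning Stage for Lifting a 1-Step Verifier

**Definition 4.3 (Budget).** A *budget* is a sequence $\delta_1\ge\dots\ge\delta_H\ge0$, with total $\Delta=\sum_t\delta_t$. A context $x$ is *within budget* if $1-|f_x|\le\delta_1$ and $T_x(b^t)\le\delta_t$ for all $t\le H$.

Since $T(n)\le\delta^*(n)$, bounds on the base rejection rate and on $\delta^*(b^t)$, $t\ge2$, give a budget that covers the context. If they are not monotone, take running minima.

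Let $k=\lceil\log_2b\rceil$ and $C_b=361+60k$. If $C_b\Delta\ge1$, RV uses $F_x=f_x$ and identity curves, which is feasible by (1). Assume from now on that $C_b\Delta<1$.

**The reserve.** Set $d_0=6\delta_1$, $d_i=\delta_{\lceil i/k\rceil}$ for $1\le i\le Hk$, and $d_i=0$ for larger $i$. Define

$$\varepsilon=12\sum_id_i=72\delta_1+12k\Delta,\qquad w_0=1-\varepsilon,\qquad w_{i+1}=12\sum_{j\le i}w_jd_{i-j}.\tag{6}$$

Here $\varepsilon<1/5$. The generating function of $(w_j)$ is $w_0/(1-12\sum_id_is^{i+1})$, so $\sum_jw_j=1$. Put

$$G(\lambda)=\sum_{j\ge0}w_j(1-2^{-j}\lambda)_+,\qquad g=G(1),\qquad M=1+4g.$$

Since $\varepsilon/2\le g\le\varepsilon$, we have $36\delta_1\le g\le1/4$. For $m\ge1$, define the weight curve

$$\beta^{(m)}(z)=\min\Big\{1,\ Mmz,\ \inf_{j\ge0}\big(2^jz+G(2^j)\big)\Big\}.\tag{7}$$

Only the lines with $2^j<Mm$ matter in (7).

**Algorithm 2: Forward Planning Stage of RV**

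Set $m_\varnothing=1$ and $\kappa=(2b+1)/3$. At each non-leaf node with context $x$, do the following.

1. Get the outgoing flow $f_x$ of the base verifier.
2. Set $\bar q_x=\min\{q_x,b^Hp_x\}$ if $x$ is within budget, and $\bar q_x=f_x$ otherwise.
3. Set the capacity $c_x=\min\{2\bar q_x,\max\{f_x,\kappa p_x\}\}$ and the flow $F_x=\min\{\bar q_x,m_xc_x\}$.
4. For each $y$, set $m_{xy}=m_xc_x(y)/F_x(y)$, or $1$ if $F_x(y)=0$. Set $\beta_{xy}=\beta^{(m_{xy})}$.

Finally, divide $F_\varnothing$ by $M$ and set $\beta_\varnothing(z)=z$.

The update of $1/m$ is the BV recursion with $c_x$ in place of the draft distribution. The capacity $c_x$ can have total mass above one, which is where branching pays off. The division by $M$ is the one-time cost of the reserve.

**Theorem 4.4 (Main Theorem).** For all models, all lossless base verifiers and all budgets, RV is lossless and on-tree, and

$$\Pr[\tau<H]\le C_b\sum_{t=1}^H\delta_t+\mathcal E.$$

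Here $\mathcal E$ is the expectation, over $Y\sim q$, of the sum of $1-|f_x|$ over the prefixes $x$ of $Y$ that have length less than $H$ and are not within budget. Moreover, for every $t$, $\Pr[\tau\ge t]$ is at least $1-C_b\Delta$ times its value under TV with the same base verifier.

Given the outgoing flows, RV takes $O(n(b+\log n))$ arithmetic and sampling operations per node, where $n=|\Sigma|(H+3)$, after $O(H^2+Hk)$ preprocessing.

The proof is in Appx. C.2. The following case shows the effect on depth.

**Corollary 4.5.** Suppose that at every context the base verifier rejects with probability at most $\delta$ and $q_x\le Rp_x$, where $R>1$. Take $\delta_t=\delta$ for $t\le\lceil\log_bR\rceil$ and $\delta_t=0$ afterwards. Then RV satisfies $\Pr[\tau<H]\le C_b\,\delta\lceil\log_bR\rceil$ for every $H$.

Indeed, $f_x\le\min\{q_x,bp_x\}$ gives $T_x(b)\le\delta$, and $T_x(b^t)=0$ once $b^t\ge R$. Thus every context is within budget.

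## 5. Limits of Lifting

The results of this section concern homogeneous models and are proved in Appx. D.

### 5.1. All Lossless Verifiers

Write $\Delta_n^*=\sum_{t=1}^n\delta^*(b^t)$.

**Theorem 5.1.** For every homogeneous model, every lossless verifier (on-tree or not) and every $1\le n\le H$,

$$\Pr[\tau<n]\ge\tfrac1{20}\min\{1,\Delta_n^*\}.$$

**Corollary 5.2 (Near-Optimality of RV).** On a homogeneous model, run RV with a maximum-flow base verifier and the budget $\delta_t=\delta^*(b^t)$. Its failure probability $\Pr[\tau<H]$ is at most $20C_b$ times that of any lossless verifier. Its shortfall $H-\mathbb E\tau$ is at most $40C_b$ times that of any lossless verifier.

Theorem 4.4 is informative when $\Delta$ is small. A simpler plan shows how far acceptance at unbounded depth extends beyond that regime.

**Proposition 5.3.** Fix a homogeneous model. If $\mathrm{KL}(q\|p)<\ln b$, there are on-tree lossless verifiers with $\inf_H\Pr[\tau=H]>0$. If $\mathrm{KL}(q\|p)>\ln b$, then $\Pr[\tau=H]\to0$ as $H\to\infty$, uniformly over lossless verifiers.

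### 5.2. Layer Verifiers

**Theorem 5.4.** For every $b\ge2$ and $\delta\in(0,1/4]$, there is a homogeneous model with $\delta^*(b)=\delta$ and $q\le2bp$ such that the following hold for every $H$.

(a) RV with a maximum-flow base verifier and budget $(\delta,0,\dots,0)$ has $\Pr[\tau<H]\le C_b\delta$.

(b) Every layer verifier has $\Pr[\tau<H]\ge\frac\delta4\min\{H,\lfloor\frac1{16}\ln\frac1\delta\rfloor\}$.

(c) With any maximum-flow base verifier, TV has $\Pr[\tau=H]=(1-\delta)^H$, and LV has $\Pr[\tau=H]\le(1-\delta)^H+3\delta$.

**Remark.** Cha et al. (2026) remark that every lossless verifier satisfies their flow assumption. Parts (a) and (b) show that this is false for small $\delta$ and large $H$. Losslessness forces (3) only after averaging over the draft tokens off the path. Their theorem that (3) suffices for losslessness is unaffected.

## 6. Conclusion

On complete trees with homogeneous models, the least probability of missing a full path is determined, up to a factor $O(\log b)$, by the single-step rejection rates at the widths of the layers. RV attains this order from on-tree probabilities, and its upper bound extends to context-dependent models within a known budget. No verifier confined to LV's flow constraint attains the order on all homogeneous models. The choice of lifting can therefore decide whether rejection grows with depth or stays bounded.

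## A. Limitations

We do not treat multi-chain or tapered trees, or sampling without replacement. The instance-wise lower bound needs a homogeneous model. RV takes its budget as a parameter, which affects efficiency but never losslessness. The constant $C_b$ is not optimized, and the gap between parts (a) and (b) of Thm. 5.4 appears only for extremely small $\delta$. Complete trees grow exponentially with depth. We report no experiments and claim no wall-clock speedup.

## B. Related Work

### B.1. Single-Step Verification Rules

Sun et al. (2023) cast multi-candidate verification as optimal transport. Hu et al. (2025) compute its value, Thomas & Pal (2026) give a near-optimal solver, and Chen et al. (2026) find the best sequential rule. RV uses a lossless base verifier only through its outgoing flow.

### B.2. Multi-Step Verification Rules

The closest works are LV (Cha et al., 2026), Traversal Verification (Weng et al., 2025) and UniVer (Weng et al., 2026). All three pass a scalar acceptance probability down the tree. UniVer proves a per-node optimality result and leaves the global optimum open. Thomas et al. (2026) express the optimum for several chains as a linear program that needs off-tree probabilities. Our inequality (12) rests on their node-budget constraints. Lin et al. (2026) optimize over conditionally independent couplings for several chains, and modify the target in the next round.

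Pankratov & Alistarh (2025) and Pan (2026) study accepted length as a function of the node budget, for deterministic trees and, in Pan's case, also for token-by-token verification of sampled lists. To our knowledge, no earlier work determines the order of the optimal failure probability on complete sampled trees.

### B.3. Borrowed Ideas

Lemma 4.1 is the transfer argument of Hardy et al. (1934). Implementing a flow by letting the best random rank win is familiar from reduced-form auctions (Border, 1991; Hart & Reny, 2015). Outputs that are correct after weighting are the properly weighted samples of Liu & Chen (1998). The reserve was suggested by catalysts in majorization (Jonathan & Plenio, 1999), and (6) is a renewal equation of the kind used for ruin probabilities (Feller, 1971). The threshold in Prop. 5.3 is the nondegeneracy threshold for multiplicative cascades (Kahane & Peyrière, 1976).

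## C. Proofs for Reserve Verification

### C.1. RV is a Lossless Tree Verification Rule

**Proof of Lemma 4.1.** Take a set $A$ of types, and let $z_y$ be the total length of the pieces of token $y$ in $A$. By concavity, $\beta_{xy}'$ integrates to at most $\beta_{xy}(z_y)$ over these pieces. Hence (4) gives

$$\sum_{\theta\in A}D_\theta\le B\Big(\sum_{\theta\in A}\pi_\theta\Big).$$

Number the types so that $D_i/\pi_i$ is nonincreasing. Cut $[0,1]$ into consecutive intervals of lengths $\pi_i$, and start with $\nu_i$ uniform on the $i$th interval. By the last display, all prefix sums of $S_i-D_i$ are nonnegative.

Suppose $j$ is the first index with $S_j<D_j$. Then some $i<j$ has $S_i>D_i$, so

$$S_i/\pi_i>D_i/\pi_i\ge D_j/\pi_j>S_j/\pi_j.$$

Simultaneously replace $\nu_i$ by $\nu_i+\eta(\nu_j-\nu_i)/\pi_i$ and $\nu_j$ by $\nu_j+\eta(\nu_i-\nu_j)/\pi_j$. This preserves the mixture. At $\eta=\pi_i\pi_j/(\pi_i+\pi_j)$ the two laws coincide, so the displayed inequalities cannot all persist that far. Stop at the first $\eta$ for which $S_i=D_i$ or $S_j=D_j$.

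Prefix sums ending before $j$ still have nonnegative terms, and the others are unchanged. Each exchange makes one more type tight, and tight types are never touched again. So at most $n$ exchanges remove all deficits, and one sweep with a stack finds them. To sample $\nu_i$, trace the exchanges backward to an initial interval and draw uniformly from it. ∎

**Proof of Theorem 4.2.** Define a *reference process* started at context $x$. If $x$ has length $H$, it outputs one token from $q_x$. Otherwise it draws $y\sim q_x$ and outputs it. It then continues from $xy$ with probability $F_x(y)/q_x(y)$, and stops otherwise. Let $\mu_x$ be the law of its output.

We show by induction from the leaves that, given the context $x$ of a node, its rank $U$ is uniform and

$$\mathbb E\big[\beta_x'(U)\,\mathbb 1\{O=o\}\big]=\mu_x(o)\quad\text{for every string }o.\tag{8}$$

At a leaf this follows from independence and $\int_0^1\beta_x'=1$.

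At any other node, the tuples $(X_i,U_i,O_i,V_i)$ are i.i.d. By induction, $\theta_i$ has law $\pi$, so $V_i$ is uniform. Since $h$ is the distribution function of the minimum of $b$ uniforms, $U$ is uniform.

Child $i$ wins with conditional probability $(1-V_i)^{b-1}$, and $B'(V)=b(1-V)^{b-1}\beta_x'(h(V))$. Also, $V_i$ is independent of $O_i$ given $\theta_i$. For a token $y$ with $p_x(y)>0$ and a nonempty string $o$, we obtain

$$\begin{aligned}
\mathbb E\big[\beta_x'(U)\mathbb 1\{O=yo\}\big]
&=\mathbb E\Big[B'(V_1)\frac{D_{\theta_1}}{S_{\theta_1}}\mathbb 1\{X_1=y,\ O_1=o\}\Big]\\
&=\sum_I\frac{D_{(y,I)}}{\pi_{(y,I)}}\,p_x(y)\Pr[U_1\in I,\ O_1=o\mid X_1=y]\\
&=F_x(y)\,\mathbb E\big[\beta_{xy}'(U_1)\mathbb 1\{O_1=o\}\mid X_1=y\big]\\
&=F_x(y)\,\mu_{xy}(o).
\end{aligned}$$

If $p_x(y)=0$, then (4) forces $F_x(y)=0$, and both ends vanish.

These outcomes have total weight $|F_x|$. The second branch of step 4 therefore has weight $1-|F_x|$, and it gives the single token $y$ weight $q_x(y)-F_x(y)$. This proves (8).

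At the root $\beta'_\varnothing=1$, so the output has law $\mu_\varnothing$. The reference process is a target sequence stopped by a rule that does not look ahead. Extending it by target samples gives law $q$, and (5) follows from its definition. ∎

### C.2. Acceptance Guarantee of RV

If $C_b\Delta\ge1$, the probability bounds in Thm. 4.4 are trivial. Assume $C_b\Delta<1$.

Fix a context and drop its subscript. Until the proof of the theorem, $F$ denotes the flow before the division at the root. Algorithm 2 gives

$$f\le F\le\bar q\le q,\qquad f\le c\le2\bar q,\qquad|\bar q|-|f|\le\delta_1.$$

It also gives $F(y)m_y=mc(y)$ and $1\le m_y\le2m$, where $m_y$ abbreviates $m_{xy}$. Sums omit tokens with $\bar q(y)=0$. Put $u_0=1/(3b)$.

**Lemma C.1 (Capacity).** If $z\in[0,1]^\Sigma$ and $u=\langle p,z\rangle\le u_0$, then $\langle c,z\rangle\le h(u)$. Also, $|c|\ge2|\bar q|-5/6$.

*Proof.* On $[0,u_0]$ we have $h'\ge b(1-(b-1)u_0)=\kappa$. Let $u_1$ be the part of $u$ contributed by tokens with $f>\kappa p$. Applying (1) to those tokens gives

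$$\langle c,z\rangle\le h(u_1)+\kappa(u-u_1)\le h(u).$$

For the second claim, let $\xi=f/p$ on the support of $p$, and let $\xi^\uparrow$ be its quantile function under $p$. An accepted candidate has value of $\xi$ at most $\max_i\xi(X_i)$. By Cauchy–Schwarz,

$$\sum_yp\,\xi^2=\sum_yf\xi\le\int_0^1\xi^\uparrow(s)\,bs^{b-1}ds\le\Big(\sum_yp\,\xi^2\Big)^{1/2}\frac b{\sqrt{2b-1}}.$$

Thus $\sum f^2/p\le b^2/(2b-1)$. Now $c\ge\min\{2f,\kappa p\}\ge2f-f^2/(\kappa p)$, so

$$|c|\ge2|f|-\frac{3b^2}{4b^2-1}\ge2|\bar q|-2\delta_1-\frac45.$$

Finally, $\delta_1\le\Delta<1/361$ gives $2\delta_1\le1/30$. ∎

**Lemma C.2 (The Reserve Is Replenished).** For every $\lambda\ge1$,

$$\sum_y\bar q(y)\,G\Big(\frac{\lambda c(y)}{\bar q(y)}\Big)\le G(\lambda).\tag{9}$$

*Proof.* Let $K(s)=\sum_y(\bar q(y)-sc(y))_+$. The left side of (9) equals $\sum_jw_jK(2^{-j}\lambda)$.

We first show that $K(2^i)\le d_i$ for $i\ge0$. If the context is not within budget, then $c\ge\bar q$ and $K(2^i)=0$. Otherwise $K(2^i)\le|\bar q|-|f|\le\delta_1$, which covers $i\le k$.

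For $i>k$, put $t=\lceil i/k\rceil$. Then $2^i\kappa\ge2^{i-1}b\ge b^t$. Tokens with $c=2\bar q$ contribute nothing, and the others have $c\ge\kappa p$. So $K(2^i)\le\sum_y(\bar q-b^tp)_+$. This is at most $\delta_t$ for $t\le H$, and it is zero for $t>H$.

Next, for $s\le1/2$ we have $sc\le\bar q$. Lemma C.1 then gives

$$K(s)=|\bar q|-s|c|\le(1-2s)|\bar q|+\tfrac56s\le1-s-\tfrac16s.$$

At $\lambda=2^i$, these two bounds and (6) show that the left side of (9) is at most

$$\sum_{j\le i}w_jd_{i-j}+\sum_{j>i}w_j\Big(1-2^{i-j}-\tfrac162^{i-j}\Big)\le\frac{w_{i+1}}{12}+G(2^i)-\frac{w_{i+1}}{12}=G(2^i).$$

The left side of (9) is convex in $\lambda$, and $G$ is affine on each interval $[2^i,2^{i+1}]$. So (9) holds for all $\lambda\ge1$. ∎

**Lemma C.3 (Feasibility).** For $z\in[0,1]^\Sigma$ and $u=\langle p,z\rangle$,

$$J:=\sum_yF(y)\,\beta^{(m_y)}(z_y)\le\beta^{(m)}(h(u)).$$

*Proof.* Every curve in (7) satisfies

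$$\beta^{(m')}(s)\le\lambda s+G(\lambda)\qquad\text{for all }\lambda\ge0.\tag{10}$$

Indeed, (10) holds at $\lambda=0$ and at each $\lambda=2^j$, and its right side is affine in $\lambda$ between these points.

Clearly $J\le1$. We check the remaining terms of (7) in two cases.

*Case $u\le u_0$.* By Lemma C.1,

$$J\le M\sum_yF(y)m_yz_y=Mm\langle c,z\rangle\le Mm\,h(u).$$

For $\lambda\ge1$, apply (10) to token $y$ with slope $\lambda c(y)/\bar q(y)$. Using $F\le\bar q$ and Lemmas C.1 and C.2,

$$J\le\lambda\langle c,z\rangle+\sum_y\bar q\,G(\lambda c/\bar q)\le\lambda h(u)+G(\lambda).$$

*Case $u>u_0$.* Here $h(u)\ge1-e^{-1/3}>1/4\ge g$. Therefore $h(u)+g\le Mm\,h(u)$, and $h(u)+g\le2^jh(u)$ for $j\ge1$. The term $j=0$ of (7) is $h(u)+g$ itself, so it suffices to prove $J\le h(u)+g$.

Put $s=1-g$. If $u\ge s$, then $h(u)+g\ge1$ and we are done. Otherwise, use $\beta^{(m_y)}(z_y)\le g+s\min\{1,z_y/s\}$, the bound $|\bar q|-|f|\le\delta_1$, and (1). They give

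$$J\le g+\delta_1+s\,h(u/s).$$

By concavity, $s\,h(u/s)\le h(u)-g\,(h(u)-uh'(u))$. The last factor is $\Pr[\mathrm{Bin}(b,u)\ge2]$. It increases with $u$, so it is at least

$$\binom b2u_0^2\big(1-(b-2)u_0\big)=\frac{b^2-1}{27b^2}\ge\frac1{36}.$$

Since $g\ge36\delta_1$, we conclude that $J\le h(u)+g$. ∎

**Proof of Theorem 4.4.** Lemma C.3 is (4) at every context other than the root. At the root, divide it by $M$ and use $\beta^{(1)}(s)\le Ms$. The plan is therefore feasible, and RV is lossless by Thm. 4.2. It is on-tree because the plan at a node depends only on the distributions along its path. Since $F\ge f$ and $1/M\ge1-4g\ge1-C_b\Delta$, equation (5) gives the comparison with TV.

Consider the reference process before the division at the root. Let $\phi_x$ be the probability that, started at $x$, it stops before reaching a context of length $H$. Let $e_x=1-|\bar q_x|$. Let $\mathcal E_x$ be the expected sum of $e$ along a target continuation of $x$, over the contexts from $x$ up to length $H-1$. We claim that

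$$\phi_x\le G(m_x)+\mathcal E_x.\tag{11}$$

This is clear at length $H$. For shorter contexts, note that

$$\bar q(y)-F(y)+F(y)G(m_y)=\bar q(y)\,G\big(mc(y)/\bar q(y)\big).$$

If $mc(y)\ge\bar q(y)$, this identity holds by the definition of $m_y$. Otherwise $F(y)=mc(y)$ and $m_y=1$, and it holds because $G(\lambda)=1-(1-g)\lambda$ on $[0,1]$. By induction, $F\le q$ and Lemma C.2,

$$\phi_x=e_x+\sum_y\big(\bar q(y)-F(y)+F(y)\phi_{xy}\big)\le e_x+G(m_x)+\sum_yq(y)\mathcal E_{xy}=G(m_x)+\mathcal E_x.$$

This proves (11).

Within budget, $e_x=T_x(b^H)\le\delta_H$. At other contexts, $e_x=1-|f_x|$. Thus $\mathcal E_\varnothing\le H\delta_H+\mathcal E\le\Delta+\mathcal E$. Including the division at the root,

$$\Pr[\tau<H]\le(1-1/M)+g+\Delta+\mathcal E\le5\varepsilon+\Delta+\mathcal E\le C_b\Delta+\mathcal E.$$

For the running time, $Mm_x\le2^{H+1}$, so each curve has at most $H+3$ pieces. The values $G(2^j)$, $j\le H$, follow from $w_0,\dots,w_H$ and the generating function evaluated at $1$ and $1/2$. Lemma 4.1 gives the cost per node. ∎

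## D. Proofs of the Limits

### D.1. All Lossless Verifiers

For $Y\sim q$, let $\Lambda_t=\prod_{i\le t}q(Y_i)/p(Y_i)$, with $\Lambda_0=1$ and $\infty$ allowed. Every lossless verifier satisfies

$$\Pr[\tau\ge n]\le\mathbb E\min_{0\le t\le n}b^t/\Lambda_t.\tag{12}$$

To see this, take $x\in\Sigma^t$ with $q(x)>0$ and let $r(x)=\Pr[\tau\ge t\mid Z_{\le t}=x]$. The string $x$ must occur in the tree to be accepted, so $q(x)r(x)\le b^tp(x)$.

On $\{\tau<t\}$, the token $Z_{t+1}$ is a fresh target sample. By losslessness, it then has law $q$ also on $\{\tau\ge t,\ Z_{\le t}=x\}$. Hence $r(xy)\le r(x)$. The two inequalities give (12).

**Proof of Theorem 5.1.** Write $\delta=\delta^*(b)$ and $\rho=\Pr[\tau<n]$. If $Z_1\in A$ and no child of the root lies in $A$, then $\tau=0$. By (2), $\rho\ge\delta$. We may therefore assume $\delta\le1/5$.

*Step 1: for every integer $j\ge2$, $\delta^*(jb)\le T(jb/2)+\delta^j$.* Fix a set $A$.

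If $jb\,p(A)\le1$, then $1-(1-p(A))^{jb}\ge jb\,p(A)/2$. So the term of $A$ in (2) is at most $T(jb/2)$.

Otherwise put $s=(1-p(A))^b$, so that $s\le e^{-1/j}$. Since $q(A)\le\min\{1,1-s+\delta\}$, the term is at most $s^j-(s-\delta)_+$. For $s\le\delta$, this is at most $\delta^j$. On $[\delta,e^{-1/j}]$ it is convex, and at the right endpoint it is at most $e^{-1}-e^{-1/2}+1/5<0$. This proves Step 1.

*Step 2: reduction to tails.* Let $\alpha_t=q\{y:q(y)\ge4b^tp(y)\}$ and $\alpha=\sum_{t=1}^n\alpha_t$. We have $T(b^2)\le T(b)\le\delta$ and $T(b^{t+2})\le\alpha_t$. Step 1 gives

$$\Delta_n^*\le\delta+\frac{\delta^2}{1-\delta}+\sum_{t=1}^{n-1}T(b^t)\le4\delta+\alpha.$$

*Step 3: $\rho\ge\min\{1,\alpha\}/16$.* Let $A_t$ be the event that $\Lambda_{t-1}\ge1/2$ and $q(Y_t)\ge4b^tp(Y_t)$. The set of strings with $\Lambda_{t-1}<1/2$ has target mass at most half its draft mass. By independence, $\alpha_t/2\le\Pr[A_t]\le\alpha_t$, and $\Pr[A_s\cap A_t]\le\alpha_s\alpha_t$ for $s\ne t$.

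For $\alpha>0$, the second moment inequality gives

$$\Pr\Big[\bigcup_{t\le n}A_t\Big]\ge\frac{(\alpha/2)^2}{\alpha+\alpha^2}\ge\frac{\min\{1,\alpha\}}8.$$

On this union, the minimum in (12) is at most $1/2$. This proves Step 3.

Finally, either $\delta\ge\Delta_n^*/20$ or, by Step 2, $\alpha\ge\frac45\Delta_n^*$. Both cases give the theorem. ∎

**Proof of Corollary 5.2.** Every context is within budget, so RV has $\Pr[\tau<H]\le C_b\min\{1,\Delta_H^*\}$. Its shortfall is at most $H$ times this bound. Theorem 5.1 gives the first claim.

Since $\delta^*(b^t)$ is nonincreasing, $\Delta_n^*\ge(n/H)\Delta_H^*$. Every lossless verifier therefore has

$$H-\mathbb E\tau=\sum_{n=1}^H\Pr[\tau<n]\ge\frac H{40}\min\{1,\Delta_H^*\}.\qquad∎$$

**Proof of Proposition 5.3.** The second claim follows from (12) and the strong law of large numbers.

For the first, choose $\kappa'\in(e^{\mathrm{KL}(q\|p)},b)$ and $u'\in(0,1)$ with $h(u)\ge\kappa'u$ on $[0,u']$. Run Algorithm 2 with $\bar q=q$, $c=\kappa'p$, $M=1/h(u')$ and the curves $\min\{1,Mmz\}$.

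The inequality of Lemma C.3 holds for $u\le u'$ because $J\le Mm\kappa'u$. For $u>u'$, its right side equals $1$. So the plan is feasible. Unrolling the recursion for $m$ in (5) gives

$$\Pr[\tau=H]=M^{-1}\,\mathbb E\min_{0\le t\le H}(\kappa')^t/\Lambda_t.$$

By the strong law, $\inf_t(\kappa')^t/\Lambda_t>0$ almost surely. ∎

### D.2. Layer Verifiers

**The model.** Partition $[0,1]$ into a bottom cell $[0,\delta)$, a top cell $[1-\delta,1]$, and finitely many middle intervals of length at most $\delta^3$. The tokens are the cells.

To draft a token, draw a label $\varphi$ with $\Pr[\varphi\le s]=s^{1/b}$ and report its cell. The verifier does not see the labels. The target gives mass $0$ to the bottom cell, $2\delta$ to the top cell, and its length to each middle cell. The density of $\varphi$ is at least $1/b$, so $q\le2bp$.

The largest label $W$ among $b$ siblings is uniform. Accepting the highest token unless it is the bottom one is therefore a valid flow with rejection rate $\delta$. The flow into the top cell never exceeds $\delta$, while its target mass is $2\delta$. Hence $\delta^*(b)=\delta$.

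The second largest label is $WV^{b/(b-1)}$, where $V$ is an independent uniform. So the gap $\Gamma$ between the two largest labels satisfies

$$\Gamma\ge W(1-V),\qquad\mathbb E\ln(1/\Gamma)\le2.\tag{13}$$

Let $v_0,v_1,\dots,v_H$ be the path from the root that always follows the largest label. Its pairs $(W_t,\Gamma_t)$ are i.i.d.

**Proof of Theorem 5.4(a).** We have $T(b)\le\delta$. Also $T(b^t)=0$ for $t\ge2$, because $q\le2bp\le b^2p$. Apply Thm. 4.4. ∎

**Proof of Theorem 5.4(b).** Put $\rho=\Pr[\tau<H]$ and $\gamma_t=1-\mathsf a_{v_t}$. Let

$$\ell_t=\sum_y\big(\mathsf a_{v_t}q(y)-\mathsf{flow}_{v_t}(y)\big).$$

By (3), every term of this sum is nonnegative. The sum is the conditional probability of stopping at $v_t$, so $\sum_{t<H}\mathbb E\ell_t\le\rho$. The top cell alone gives

$$\ell_t\ge2\delta\,\mathsf a_{v_t}-\delta.\tag{14}$$

Let $\mathcal G_t$ be generated by the labels in layers up to $t$. Scores depend only on tokens, and the next layer is independent of $\mathcal G_t$. Thus (3) also holds conditionally on $\mathcal G_t$.

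Let $\underline y$ be the left endpoint of cell $y$, so that $\sum_yq(y)\underline y\ge1/2-\delta$. Summing over the children $v'$ of $v_t$,

$$\mathbb E\Big[\sum_{v'}\mathsf a_{v'}\varphi_{v'}\,\Big|\,\mathcal G_t\Big]\ge\sum_y\mathsf{flow}_{v_t}(y)\,\underline y\ge\tfrac12-\delta-\gamma_t-\ell_t.$$

The scores of these children sum to at most one. Hence

$$\sum_{v'}\mathsf a_{v'}\varphi_{v'}\le W_{t+1}-\gamma_{t+1}\Gamma_{t+1}.$$

Since $W_{t+1}$ has conditional mean $1/2$, the two displays give

$$\mathbb E[\gamma_{t+1}\Gamma_{t+1}\mid\mathcal G_t]\le\gamma_t+\ell_t+\delta.$$

Multiply by $P_t=\Gamma_1\cdots\Gamma_t\le1$ and iterate from $\gamma_0=0$. This yields $\mathbb E[\gamma_tP_t]\le\rho+t\delta$. By (13) and Markov's inequality, $\Pr[P_t<e^{-8t}]\le1/4$. Consequently,

$$\Pr[\gamma_t>1/4]\le\tfrac14+4e^{8t}(\rho+t\delta).$$

Let $n=\min\{H,\lfloor\frac1{16}\ln\frac1\delta\rfloor\}$. There is nothing to prove unless $n\ge1$ and $\rho\le n\delta$. In that case, for $t<n$, the last term is at most $8n\delta e^{8n}\le8ne^{-8n}<1/4$.

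So $\mathsf a_{v_t}\ge3/4$ with probability at least $1/2$, and (14) gives $\mathbb E\ell_t\ge\delta/4$. Summing over $t<n$ gives $\rho\ge n\delta/4$. ∎

**Proof of Theorem 5.4(c).** The formula for TV is immediate.

Every flow is zero on the bottom cell and at most the cell's length on each other cell. A maximum flow has value $1-\delta$, so it meets all these bounds with equality. For each upper set of non-bottom cells, it therefore accepts a token in that set whenever one is present. That is, it accepts the highest token unless that token is the bottom one.

Call step $t$ *dead* if $W_t<\delta$. Call it *tied* if it is not dead and the two largest labels share a cell. A step is dead with probability $\delta$. Given $W$ in a cell of length $l$, (13) bounds the probability of a tie by $l/W$. So a step is tied with probability at most $\delta^2/(1-\delta)+\delta^2\le3\delta^2$.

If $v_t$ has score $1$, LV solves the unscaled single-step problem there. Unless the next step is dead or tied, it gives $v_{t+1}$ score $1$ and all other nodes of that layer score $0$. If the step is dead, all later scores are $0$.

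Thus the last layer has positive total score only if no step is dead, or if a tied step precedes the first dead one. These events have probabilities at most $(1-\delta)^H$ and $3\delta^2/\delta=3\delta$. Since $\Pr[\tau=H]=\mathbb E\sum_{v\in\mathcal L_H}\mathsf a_v$, the claim follows. ∎
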